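\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Res}{\mathcal R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof That One Projection Suffices\\
for Constrained Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

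\begin{document}
\maketitle

\begin{abstract}
Deng, Kalan, Neugut and Mahdavi showed that a penalized proximal method finds
a feasible, nearly stationary point of a constrained weakly convex problem
with $\widetilde O(\epsilon^{-4})$ stochastic subgradients and a single
projection onto the feasible set. They analyze convex and nonconvex
constraints separately, starting from a high-probability bound on the function
error of each subproblem. We prove all three of their theorems, for the same
algorithm, by one elementary argument. It tracks only the mean squared
distance from each outer iterate to the preceding proximal point of the exact
penalty. No concentration inequality, union bound, or estimate of intermediate
infeasibility is needed. The argument also gives slightly more: the complexity
is $O(\epsilon^{-4})$ without logarithms, the oracle needs only a bounded
second moment, and the starting point may always be infeasible.
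\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}
    \min_{x\in\R^d} f(x)\qquad\text{subject to}\qquad
    x\in\C:=\{x:g(x)\leq0\},
    \label{eq:problem}
\end{equation}
where $f$ is weakly convex and is accessed through stochastic subgradients.
Evaluating $g$ and $\nabla g$ is often far cheaper than finding a nearest
point of $\C$. With this in mind, \citet{deng2026} designed a method that
iterates on a penalized objective inside a ball and projects onto $\C$ only
when it stops. Their main result, stated as three theorems, is that the output
is feasible and approximately stationary after $\widetilde O(\epsilon^{-4})$
oracle calls.

Their proof is, to our knowledge, the only one available. It first uses an
exponential martingale bound to show that all subproblems are solved to small
function error simultaneously. It then divides in two. For convex $g$, it
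bounds the infeasibility of every outer iterate and carries these errors
through a descent inequality and two stationarity estimates. For nonconvex
$g$, it runs a second descent argument on the penalized objective. This leads
us to ask:

\emph{Is there one elementary estimate from which all three guarantees follow?}

There is. Let $y_t$ be the proximal point of the outer iterate $x_t$ for the
hinge-penalized objective. An induction shows that $K$ inner steps give
$\E\norm{x_{t+1}-y_t}^2=O(1/K)$. Since $y_t$ is a competitor in the problem
that defines $y_{t+1}$, a telescoping sum makes $\norm{x_t-y_t}$ small on
average. What remains is a deterministic statement about the one point that
gets projected.

\paragraph{Our results.}
We keep the algorithm of \citet{deng2026} unchanged, including its penalties,
stepsizes, averaging and output rule. Our theorems are numbered as theirs are,
and each contains its counterpart. The proofs use only textbook convex analysis
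and elementary probability.
\begin{itemize}
\setlength{\itemsep}{2pt}
    \item \emph{Convex constraints.} Theorems~\ref{thm:smooth}
    and~\ref{thm:nonsmooth} bound the projected-gradient mapping and the
    Moreau-envelope residual of the output after $O(\epsilon^{-4})$ calls.
    They need no convergence analysis of their own, because a regular convex
    constraint automatically satisfies the slope condition assumed in the
    nonconvex case.
    \item \emph{Nonconvex constraints.} Theorem~\ref{thm:nonconvex} places the
    output within $O(\epsilon)$ of a feasible $\epsilon$-KKT point of
    \eqref{eq:problem} after $O(\epsilon^{-4})$ calls, and includes uniqueness
    of the final projection.
\end{itemize}

\section{Related Work}
\paragraph{Reducing projections.}
Postponing all projections to the last step goes back to \citet{mahdavi2012}
and was developed further by \citet{yang2017}, in both cases for convex
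problems. The algorithm and guarantees studied here are due to
\citet{deng2026}. Our contribution is the shorter analysis. Its closing
deterministic steps, which pass from a proximal point to the projected output,
are standard and are close to steps in their Lemmas~5--8.

\paragraph{Weak convexity and inexact proximal steps.}
\citet{davis2019guided} analyze a stochastic proximal point method through
expected function errors, with a weighted inner average. Measuring the error
by the distance to the exact proximal point is classical
\citep{rockafellar1976}; see \citet{khanh2023} for weakly convex functions.
We take from \citet{davis2019model} the idea of testing a new proximal problem
with the previous proximal point. The methods of
\citet{davis2019guided} and \citet{davis2019model} already have complexity
$O(\epsilon^{-4})$ and could be run on the exact penalty, but they differ from
Algorithm~\ref{alg:main}.

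\paragraph{Strongly convex stochastic subgradient methods.}
Our inner estimate adapts the distance recursion of \citet{nemirovski2009}
and the observation of \citet[Lemma~1 and Theorem~2]{rakhlin2012} that uniform
averaging preserves an $O(1/K)$ mean squared distance. The latter paper also
shows that the function error of the uniform average can be of order
$(\log K)/K$. This explains why working with distances saves a logarithm.

\paragraph{Exact penalties.}
Under a slope condition, nearly stationary points of a hinge penalty are
feasible. This appears in \citet{yang2025}, \citet[Lemma~2.3]{liu2025} and
\citet[Lemma~8]{deng2026}, and we repeat its short proof as
Lemma~\ref{lem:feasible}. For convex constraints, \citet{liu2025} obtain a
slope condition from a Slater point. We obtain it from the gradient bound on
the boundary.

\section{Main Results}
\noindent\textbf{Notations.}~We use the Euclidean norm, the unit ball
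$\B:=\{x:\norm{x}\leq1\}$, and $[u]_+:=\max\{u,0\}$. The set of points of $D$
nearest to $x$ is $\Pset_D(x)$. The limiting subdifferential is $\partial$,
and $N_{\B}$ is the normal cone of $\B$. We call $f$ $\ell$-weakly convex when
$f+\frac\ell2\norm{\cdot}^2$ is convex.

\subsection{The Penalized Proximal Subgradient Method}
The following assumption is in force throughout.

\begin{assumption}[Shared assumptions]
\label{ass:shared}
Let $U$ be an open convex set containing $\B$, and let $\ell,G_f,G_g,\sigma>0$.
\begin{itemize}
\setlength{\itemsep}{2pt}
    \item $\C$ is a nonempty closed subset of $\B$, and $x_0\in\B$.
    \item On $U$, the objective is $\ell$-weakly convex and $G_f$-Lipschitz.
    Queried at a point $x$ determined by the history $\mathcal F$, the oracle
    returns $\widetilde v(x;\xi)$ with
    \[
        \E[\widetilde v(x;\xi)\mid\mathcal F]\in\partial f(x),\qquad
        \E[\norm{\widetilde v(x;\xi)}^2\mid\mathcal F]\leq G_f^2.
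    \]
    \item $g$ is $C^1$ on $U$, with exact access to $g$ and $\nabla g$. Every
    $z\in\B$ has $\norm{\nabla g(z)}\leq G_g$, and also
    $\norm{\nabla g(z)}\geq\sigma$ if $g(z)=0$.
\end{itemize}
\end{assumption}

Algorithm~\ref{alg:main} takes parameters $\lambda,\beta,m>0$, fixed below,
and one of two penalties:
\[
    \text{softplus: } p(u)=\tfrac1K\log(1+e^{K\lambda u}),
    \qquad\qquad \text{hinge: } p(u)=\lambda[u]_+ .
\]
For the hinge we set $p'(0):=0$. With $\kappa:=\log2$ for the softplus and
$\kappa:=0$ for the hinge,
\begin{equation}
    0\leq p(u)-\lambda[u]_+\leq\kappa/K,\qquad 0\leq p'(u)\leq\lambda .
    \label{eq:sandwich}
\end{equation}

\begin{algorithm}[ht]
\caption{The one-projection method of \citet{deng2026}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\B$, integers $T,K\geq2$, penalty $p$, parameters $\beta,m$,
index set $\mathcal I$.
\FOR{$t=0,\ldots,T-1$}
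    \STATE $z_1\gets x_t$
    \FOR{$s=1,\ldots,K$}
        \STATE $h_s\gets\widetilde v(z_s;\xi_s)+p'(g(z_s))\nabla g(z_s)
               +\beta(z_s-x_t)$, using a new sample $\xi_s$
        \STATE $z_{s+1}\gets\Pset_{\B}(z_s-\eta_sh_s)$, where
               $\eta_s=2/[m(s+1)]$
    \ENDFOR
    \STATE $x_{t+1}\gets K^{-1}\sum_{s=1}^Kz_s$
\ENDFOR
\STATE Draw an independent uniform $J\in\mathcal I$ and \textbf{return}
       $\hat x\in\Pset_{\C}(x_J)$.
\end{algorithmic}
\end{algorithm}

Every run makes $TK$ oracle calls and one projection onto $\C$. Since $\C$ is
nonempty and compact, $\hat x$ always exists and is feasible. For \emph{both}
penalties, the analysis uses the hinge objective, its proximal point and its
residual:
\[
    \Psi:=f+\lambda[g]_+,\qquad
    Q(x):=\argmin_{y\in\B}\Big\{\Psi(y)+\frac\beta2\norm{y-x}^2\Big\},\qquad
    \Res(x):=\beta\norm{x-Q(x)}.
\]
We also write $\Delta_\lambda:=\Psi(x_0)-\min_{\B}\Psi$ and
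$G:=G_f+\lambda G_g+2\beta$.

\subsection{Nonconvex Objective with a Convex Constraint Set}

\begin{assumption}[Convex constraint]
\label{ass:convex}
The function $g$ is convex on $U$.
\end{assumption}

\paragraph{Algorithm.}
For a target $\epsilon>0$, use the softplus penalty with
\begin{equation}
\begin{gathered}
    \lambda=\frac{2(G_f+4\ell)}{\sigma},\qquad \beta=2\ell,\qquad m=\ell,
    \qquad \mathcal I=\{1,\ldots,T\},\\
    T\geq\frac{216\,\ell\Delta_\lambda}{\epsilon^2},\qquad
    K\geq\frac{3456\,(G^2+\ell\log2)}{\epsilon^2}.
\end{gathered}
\label{eq:cv}
\end{equation}
If $x_0\in\C$, then $\Psi(x_0)=f(x_0)$ and $\Psi\geq f$ give
$\Delta_\lambda\leq\Delta_f:=f(x_0)-\min_{\B}f$. In that case
$T=O(1+\ell\Delta_f/\epsilon^2)$ is admissible.

\paragraph{Smooth objectives.}
Here stationarity is measured by
$\mathcal G_\ell(x):=\ell\norm{x-\Pset_{\C}(x-\nabla f(x)/\ell)}$.

\begin{theorem}[\textbf{Smooth objective with convex constraints}]
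\label{thm:smooth}
Let Assumptions~\ref{ass:shared} and~\ref{ass:convex} hold, and let $f$ have
an $\ell$-Lipschitz gradient on $U$. With the settings \eqref{eq:cv},
Algorithm~\ref{alg:main} returns $\hat x\in\C$ such that
\[
    \Pr\{\mathcal G_\ell(\hat x)\leq\epsilon\}\geq2/3.
\]
Thus $O(\epsilon^{-4})$ oracle calls and one projection onto $\C$ suffice.
\end{theorem}

\paragraph{Nonsmooth objectives.}
Here the measure is the Moreau-envelope residual of the constrained problem,
\[
    \mathcal S_\ell(x):=2\ell\norm{x-Q_\ell(x)},\qquad
    Q_\ell(x):=\argmin_{y\in\C}\{f(y)+\ell\norm{y-x}^2\}.
\]

\begin{theorem}[\textbf{Nonsmooth objective with convex constraints}]
\label{thm:nonsmooth}
Let Assumptions~\ref{ass:shared} and~\ref{ass:convex} hold. With the settings
\eqref{eq:cv}, Algorithm~\ref{alg:main} returns $\hat x\in\C$ such that
\[
    \Pr\{\mathcal S_\ell(\hat x)\leq\epsilon\}\geq2/3.
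\]
Thus $O(\epsilon^{-4})$ oracle calls and one projection onto $\C$ suffice.
\end{theorem}

\subsection{Nonconvex Objective with a Nonconvex Constraint Set}

\begin{assumption}[Nonconvex constraint]
\label{ass:nonconvex}
We have $\C\subset\operatorname{int}\B$, the gradient $\nabla g$ is
$L_g$-Lipschitz on $U$ with $L_g>0$, and for some $\sigma_{\rm out}>0$,
\begin{equation}
    \norm{\nabla g(y)+n}\geq\sigma_{\rm out}
    \qquad\text{whenever } y\in\B,\ g(y)>0,\ n\in N_{\B}(y).
    \label{eq:slope}
\end{equation}
\end{assumption}

\paragraph{Algorithm.}
Use the hinge penalty with
\begin{equation}
\begin{gathered}
    \lambda>\frac{G_f}{\sigma_{\rm out}},\qquad
    m=\beta-\ell-\lambda L_g>0,\qquad \mathcal I=\{0,\ldots,T-1\},\\
    T\geq\frac{12\,\beta\Delta_\lambda}{\epsilon^2},\qquad
    K\geq\frac{96\,\beta^2G^2}{m^2\epsilon^2}.
\end{gathered}
\label{eq:nc}
\end{equation}

\begin{theorem}[\textbf{Nonsmooth objective with nonconvex constraints}]
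\label{thm:nonconvex}
Let Assumptions~\ref{ass:shared} and~\ref{ass:nonconvex} hold, and let
$0<\epsilon<\min\{\lambda\sigma_{\rm out}-G_f,\ \beta\sigma/L_g\}$. With the
settings \eqref{eq:nc}, Algorithm~\ref{alg:main} returns $\hat x\in\C$, and
the following event has probability at least $2/3$: $\Res(x_J)\leq\epsilon$,
the set $\Pset_{\C}(x_J)$ is a singleton, and some $y\in\C$,
$v\in\partial f(y)$ and $\mu\in[0,\lambda]$ satisfy
\[
    \norm{\hat x-y}\leq\frac{2\epsilon}{\beta},\qquad
    \norm{v+\mu\nabla g(y)}\leq\epsilon,\qquad \mu g(y)=0.
\]
Thus $O(\epsilon^{-4})$ oracle calls and one projection onto $\C$ suffice.
\end{theorem}

\begin{remark}
The oracle counts refer to fixed problem parameters and $\epsilon\leq1$.
\citet{deng2026} additionally assume $\norm{\widetilde v}\leq G_f$ almost
surely and, for convex $g$, that $x_0\in\C$. Their explicit schedules are also
covered. The convex one has $T\geq1000\ell\Delta_f/\epsilon^2$ and
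$K\geq4000(G^2+\ell\log2)/\epsilon^2$. The nonconvex one has
$T\geq48\beta\Delta_\lambda/\epsilon^2$ and
$K\geq96\log(6T)\beta^2G^2/(m^2\epsilon^2)$. As in their work, the final
projection is counted as one call to an exact oracle.
\end{remark}

\section{Proof Overview}
Write $y_t:=Q(x_t)$. Full details of the two steps below are in the
appendices.

\medskip
\noindent\textbf{Both Settings: Compare Consecutive Proximal Points.}~By
\eqref{eq:sandwich}, $y_t$ minimizes the $t$-th inner objective up to
$\kappa/K$. The usual distance recursion tolerates this error and gives
$\E\norm{x_{t+1}-y_t}^2=O(1/K)$ (Lemma~\ref{lem:inner}). The softplus plays no
further role. Next, the definition of $y_t$ gives
\[
    \Psi(y_t)+\frac\beta2\norm{x_t-y_t}^2
    \leq\Psi(y_{t-1})+\frac\beta2\norm{x_t-y_{t-1}}^2 .
\]
The residual is on the left, the inner error is on the right, and the values
of $\Psi$ telescope. Hence $\E\,\Res(x_J)^2=O(1/T+1/K)$
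(Lemma~\ref{lem:outer}). This inequality contains no value of $f$ or $g$ at
$x_1,\ldots,x_T$, so their function errors and constraint violations never
have to be estimated. The two lemmas replace the concentration bound, the
infeasibility bound and both descent arguments of
\citet[Lemmas~1, 3, 4 and~9]{deng2026}.

\medskip
\noindent\textbf{The Final Projection: One Feasibility Test.}~Under
\eqref{eq:slope}, a small residual forces $y_J\in\C$
(Lemma~\ref{lem:feasible}). For convex $g$, monotonicity of $\nabla g$ yields
\eqref{eq:slope}, so the same test applies. The projection therefore moves
$x_J$ by at most $\norm{x_J-y_J}=\Res(x_J)/\beta$, and each certificate
follows from the optimality of $y_J$.

\section{Conclusion}
All three one-projection guarantees of \citet{deng2026} follow from a
mean-square distance bound and one telescoping sum over proximal points.
Besides merging the convex and nonconvex analyses, this shows that their
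algorithm needs neither logarithmic overhead, nor almost surely bounded
subgradients, nor a feasible start.

\appendix
\section{Bounds Shared by Both Settings}

\subsection{Standard Facts}
\label{app:facts}
We use the following textbook rules \citep{rw1998}. Subdifferentials of finite
convex functions add, and adding a $C^1$ function shifts a subdifferential by
its gradient. The subdifferential of a maximum of two convex $C^1$ functions
is the convex hull of the active gradients. A minimizer $y$ over $\B$ of a
convex $H:U\to\R$ satisfies $0\in\partial H(y)+N_{\B}(y)$. An $m$-strongly
convex $H$ with minimizer $y$ over a convex set satisfies
$H(z)\geq H(y)+\frac m2\norm{z-y}^2$ on that set. Projection onto a closed
convex set is nonexpansive.

Put $L:=0$ under Assumption~\ref{ass:convex} and $L:=L_g$ under
Assumption~\ref{ass:nonconvex}, so that $m=\beta-\ell-\lambda L$ in both
settings. For $\omega:=\frac12\norm{\cdot-x}^2$, the function
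\[
    \Psi+\beta\omega=(f+\ell\omega)+\lambda\max\{g+L\omega,\ L\omega\}+m\omega
\]
is $m$-strongly convex on $U$. Hence $y=Q(x)$ is unique and, as $\B$ is
compact, continuous in $x$. By the rules above, there are $v\in\partial f(y)$,
$\mu\in[0,\lambda]$ and $n\in N_{\B}(y)$ with
\begin{equation}
    \beta(x-y)=v+\mu\nabla g(y)+n,\qquad \mu g(y)=\lambda[g(y)]_+ .
    \label{eq:opt}
\end{equation}

The inner objective $H_t:=f+p\circ g+\frac\beta2\norm{\cdot-x_t}^2$ is
$m$-strongly convex, and the conditional mean $\bar h_s$ of $h_s$ given the
past lies in $\partial H_t(z_s)$. For the hinge this follows from the same
decomposition. For the softplus it holds because $p\circ g$ is convex and
$C^1$. In both cases $\E\norm{h_s}^2\leq G^2$, by the triangle inequality in
$L^2$.

Finally, let $x\notin\C$ and $u\in\Pset_{\C}(x)$. Then $u$ is not interior to
$\C$, so $g(u)=0$ and $\norm{\nabla g(u)}\geq\sigma>0$. The Lagrange
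multiplier rule makes $x-u$ a positive multiple of $\nabla g(u)$. Thus
\begin{equation}
    g(u)=0,\qquad \nabla g(u)=c\,(x-u)\quad\text{for some }
    c\geq\sigma/\norm{x-u}.
    \label{eq:nearest}
\end{equation}

\subsection{A Mean-Square Inner-Solver Bound}

\begin{lemma}[Distance to the proximal point]
\label{lem:inner}
Let $y_t:=Q(x_t)$ and $A:=4(G^2+\kappa m)/m^2$. For $0\leq t<T$,
\[
    \E\norm{x_{t+1}-y_t}^2\leq4A/K.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich} and the definition of $y_t$, we have
$H_t(z)\geq H_t(y_t)-\kappa/K$ for all $z\in\B$. Strong convexity then gives
\[
    \ip{\bar h_s}{z_s-y_t}\geq H_t(z_s)-H_t(y_t)+\frac m2\norm{z_s-y_t}^2
    \geq\frac m2\norm{z_s-y_t}^2-\frac\kappa K .
\]
Put $a_s:=\E\norm{z_s-y_t}^2$. The point $y_t\in\B$ is determined before the
inner run starts, and $\Pset_{\B}$ is nonexpansive. So for $1\leq s<K$,
\[
    a_{s+1}\leq(1-m\eta_s)a_s+\frac{2\eta_s\kappa}{K}+\eta_s^2G^2
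    \leq\frac{s-1}{s+1}\,a_s+\frac{A}{(s+1)^2}.
\]
Since $G\geq m$, we have $a_1\leq4\leq A$. Induction gives $a_s\leq A/s$ for
all $s\leq K$, because
$\frac{s-1}{s(s+1)}+\frac1{(s+1)^2}\leq\frac1{s+1}$. By the triangle
inequality in $L^2$,
\[
    \big(\E\norm{x_{t+1}-y_t}^2\big)^{1/2}
    \leq\frac1K\sum_{s=1}^K\sqrt{A/s}\leq2\sqrt{A/K}.\qedhere
\]
\end{proof}

\subsection{Descent Along the Proximal Points}

\begin{lemma}[Residual at the selected iterate]
\label{lem:outer}
If $\tau>0$, $T\geq12\beta\Delta_\lambda/\tau^2$ and
$K\geq24\beta^2A/\tau^2$, then $\Pr\{\Res(x_J)\leq\tau\}\geq2/3$.
\end{lemma}

\begin{proof}
Set $y_{-1}:=x_0$. For $0\leq t\leq T$, the point $y_{t-1}$ lies in $\B$, so
the definition of $y_t$ gives
\[
    \Psi(y_t)+\frac\beta2\norm{x_t-y_t}^2
    \leq\Psi(y_{t-1})+\frac\beta2\norm{x_t-y_{t-1}}^2 .
\]
Summing and multiplying by $2\beta$,
\[
    \sum_{t=0}^T\Res(x_t)^2
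    \leq2\beta\Delta_\lambda+\beta^2\sum_{t=1}^T\norm{x_t-y_{t-1}}^2 .
\]
Either choice of $\mathcal I$ consists of $T$ elements of $\{0,\ldots,T\}$.
Lemma~\ref{lem:inner} therefore yields
\[
    \E\,\Res(x_J)^2\leq\frac{2\beta\Delta_\lambda}{T}+\frac{4\beta^2A}{K}
    \leq\frac{\tau^2}{3},
\]
and Markov's inequality finishes the proof.
\end{proof}

The bounds on $T$ and $K$ in \eqref{eq:cv} are exactly these hypotheses with
$\tau=\epsilon/3$. Those in \eqref{eq:nc} are the hypotheses with
$\tau=\epsilon$.

\subsection{Feasibility of the Proximal Point}

\begin{lemma}[Feasibility test]
\label{lem:feasible}
If \eqref{eq:slope} holds and $\Res(x)<\lambda\sigma_{\rm out}-G_f$, then
$Q(x)\in\C$.
\end{lemma}

\begin{proof}
If $y=Q(x)$ had $g(y)>0$, then $\mu=\lambda$ in \eqref{eq:opt}. Since $f$ is
$G_f$-Lipschitz, $\norm v\leq G_f$, and we would get
$\Res(x)\geq\lambda\norm{\nabla g(y)+n/\lambda}-\norm v
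\geq\lambda\sigma_{\rm out}-G_f$.
\end{proof}

\section{Proofs for Convex Constraints}

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth}]
We first check \eqref{eq:slope} with $\sigma_{\rm out}=\sigma$. Let
$y\in\B\setminus\C$, $n\in N_{\B}(y)$ and $u=\Pset_{\C}(y)$. Then
$\ip{n}{y-u}\geq0$ because $u\in\B$. Monotonicity of $\nabla g$ and
\eqref{eq:nearest} give
\[
    \ip{\nabla g(y)+n}{y-u}\geq\ip{\nabla g(u)}{y-u}\geq\sigma\norm{y-u},
\]
and \eqref{eq:slope} follows by Cauchy--Schwarz.

Now put $x:=x_J$, $y:=Q(x)$ and $r:=\norm{x-y}$. Since
$\Res(x)=2\ell r\leq4\ell<\lambda\sigma-G_f$, Lemma~\ref{lem:feasible} gives
$y\in\C$. As $\Psi=f$ on $\C$, the point $y$ minimizes
$f+\ell\norm{\cdot-x}^2$ over $\C$. As $\hat x$ is the projection of $x$ onto
a convex set containing $y$,
\[
    \norm{\hat x-x}\leq r,\qquad \norm{\hat x-y}\leq r .
\]
By Lemma~\ref{lem:outer}, $6\ell r=3\Res(x)\leq\epsilon$ with probability at
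least $2/3$. It remains to bound each measure by $6\ell r$.

\emph{Smooth objective.} Optimality of $y$ over $\C$ means that
$y=\Pset_{\C}\big(y-\nabla f(y)/\ell+2(x-y)\big)$. The map
$z\mapsto z-\nabla f(z)/\ell$ is $2$-Lipschitz, so
$\Pset_{\C}(\hat x-\nabla f(\hat x)/\ell)$ is within
$2\norm{\hat x-y}+2r\leq4r$ of $y$. Hence $\mathcal G_\ell(\hat x)\leq5\ell r$.

\emph{Nonsmooth objective.} Let $q:=Q_\ell(\hat x)$. The points $y$ and $q$
minimize $\ell$-strongly convex functions over $\C$, so
\begin{align*}
    f(y)+\ell\norm{y-x}^2+\tfrac\ell2\norm{q-y}^2&\leq f(q)+\ell\norm{q-x}^2,\\
    f(q)+\ell\norm{q-\hat x}^2+\tfrac\ell2\norm{q-y}^2
        &\leq f(y)+\ell\norm{y-\hat x}^2 .
\end{align*}
Adding gives $\norm{q-y}^2\leq2\ip{q-y}{\hat x-x}$, so $\norm{q-y}\leq2r$.
Hence $\mathcal S_\ell(\hat x)=2\ell\norm{\hat x-q}\leq6\ell r$.
\end{proof}

\section{Proof for Nonconvex Constraints}

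\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Put $x:=x_J$ and $y:=Q(x)$. By Lemma~\ref{lem:outer}, the event
$\Res(x)\leq\epsilon$ has probability at least $2/3$, and we work on it.
Lemma~\ref{lem:feasible} gives $y\in\C\subset\operatorname{int}\B$. So in
\eqref{eq:opt} we have $n=0$ and $\mu g(y)=0$, and
$\norm{v+\mu\nabla g(y)}=\Res(x)\leq\epsilon$. Moreover
$\norm{\hat x-x}\leq\norm{y-x}\leq\epsilon/\beta$, which gives
$\norm{\hat x-y}\leq2\epsilon/\beta$.

Uniqueness of the projection is clear if $x\in\C$. Otherwise
\eqref{eq:nearest} gives $g(\hat x)=0$ and $\nabla g(\hat x)=c(x-\hat x)$ with
$c\geq\sigma\beta/\epsilon>L_g$. Any $u\in\Pset_{\C}(x)$ has
$\norm{x-u}=\norm{x-\hat x}$, that is,
$\ip{x-\hat x}{u-\hat x}=\frac12\norm{u-\hat x}^2$. Since $\nabla g$ is
$L_g$-Lipschitz,
\[
    0\geq g(u)\geq\ip{\nabla g(\hat x)}{u-\hat x}
       -\frac{L_g}{2}\norm{u-\hat x}^2
     =\frac{c-L_g}{2}\norm{u-\hat x}^2 .
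\]
Therefore $u=\hat x$.
\end{proof}

\end{document}
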